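# Exactly unbiased probability weighting: how far empirical likelihood weighting can be improved

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse probability weighting is unbiased, but its estimate can lie far outside the range of the data. Empirical likelihood weighting (ELW) avoids this by using non-negative weights that sum to one, at the cost of a bias. We determine when that bias can be removed altogether. Consider Poisson sampling from $N$ units with known inclusion probabilities, conditionally on a non-empty sample. An estimator that stays within the range of the observed responses can be unbiased for all populations with inclusion probabilities at least $\varepsilon$ if and only if $\varepsilon\ge 1-N^{-1/(N-1)}\approx(\log N)/N$. We construct weights that attain this threshold from the same inputs as ELW. In missing data problems with known propensity scores, they also have the same limiting distribution as ELW, under the same moment conditions. When the population size is only known to lie between $N-d$ and $N$, the threshold is of order $(d+\log N)/N$, and it is asymptotic to $d/(2N)$ if $d/\log N\to\infty$. With no upper bound on the size, it is exactly $1/2$. We also give a finite-sample lower bound on the variance that exact unbiasedness costs.

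## 1 Introduction

Weighting by inverse inclusion probabilities (IPW) has been the basic correction for unequal selection since Hansen and Hurwitz (1943) and Horvitz and Thompson (1952). Its attraction is exact unbiasedness. Its weakness is that one small probability can carry the estimate far from every observed response. We study this conflict mainly in two settings, with $N\ge2$ throughout.

**Problem A (Poisson sampling).** A population consists of fixed pairs $(y_k,\pi_k)$, $1\le k\le N$, with $0<\pi_k\le1$. The indicators $D_k\sim\mathrm{Bernoulli}(\pi_k)$ are independent. We observe the pairs in $S=\{k:D_k=1\}$, and write $n=|S|$. The target is $\bar y=N^{-1}\sum_k y_k$.

**Problem B (Missing data).** The pairs are independent copies of $(Y,\pi)$ and, given the pairs, are sampled as in Problem A. The target is $\theta=\mathbb E(Y)$.

An estimator $T$ is *sample-bounded* if $\min_{i\in S}y_i\le T\le\max_{i\in S}y_i$, a property advocated by Robins et al. (2007). It holds for $T=\sum_{i\in S}p_iy_i$ whenever the $p_i$ are *probability weights*, that is, non-negative, summing to one and not depending on the responses. Sample-boundedness has no meaning for an empty sample. We therefore define the bias as $\mathbb E(T\mid n\ge1)-\bar y$, and call $T$ *unbiased* when this is zero. The conditioning is void if some $\pi_k$ equals one, as happens in the populations behind our lower bounds on the threshold in Problem A.

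The estimator of Hájek (1971) uses probability weights. So does the ELW estimator of Liu and Fan (2021), whose weights have the form $1/\{N\pi_i+t(1-\pi_i)\}$ with $t$ determined by normalization. By exploiting the known value of $N$, ELW attains an asymptotic variance no larger than those of IPW and the Hájek estimator. Liu and Fan report from simulations that it is nearly unbiased, and they single out knowledge of $N$ as its key requirement. We ask whether it can be made exactly unbiased without losing its other properties, and how accurately $N$ must be known for this.

Earlier work removes bias under other conditions. The ratio-type estimators of Hartley and Ross (1954) and Mickey (1959) are unbiased but allow negative weights. The minimax unbiased estimator of Aronow and Lopatto (2026) is a shifted IPW estimator, which can leave the range of the data. For self-normalized importance sampling, Cardoso et al. (2022) reduce the bias. The couplings studied by Deligiannidis et al. (2024) remove it, but use signed corrections and a random number of draws. Hoeffding (1984) studied the conflict between unbiasedness and range preservation in multinomial models.

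Closest to our construction are the unbiased post-stratified estimators of Fuller (1966) and Doss et al. (1979). They compensate for the chance of an empty stratum, under simple random sampling with known stratum sizes. We borrow this compensation, but must first create strata of known size from arbitrary unequal probabilities. We know of no earlier determination of the thresholds below.

Our results are as follows.

1. Over populations with all $\pi_k\ge\varepsilon$ and $y_k\in[0,1]$, the smallest worst-case absolute bias of a sample-bounded estimator is exactly $\{(1-\varepsilon)^{N-1}-1/N\}_+$. It vanishes if and only if
$$\varepsilon\ge\varepsilon_N:=1-N^{-1/(N-1)}.$$
For example, $\varepsilon_{2000}\approx0.0038$.

2. There are probability weights, depending only on $N$ and the observed $\pi_i$, that are unbiased whenever $\min_k\pi_k\ge\varepsilon_N$. In Problem B they have the limiting distribution of ELW under the moment conditions used for ELW. A variance lower bound shows that this agreement cannot hold uniformly over distributions.

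3. If the size is only known to lie in $\{N-d,\dots,N\}$ and $d/\log N\to\infty$, the threshold is asymptotic to $d/(2N)$. Thus the smallest inclusion probability must reach the relative half-width of the uncertainty about the size, and to first order this suffices.

Section 2 presents the weights and their properties. Section 3 treats an inexactly known size, Section 4 considers other designs, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Unbiased probability weighting

### 2.1 The UPW estimator

Write $w_i=1/\pi_i$ and $o_i=w_i-1$, and fix $\varepsilon\in(0,1)$. We split the sample at random. Independently for each $i\in S$, put $i$ in a set $A$ with probability
$$u_i=\min\{1,\ \varepsilon o_i/(1-\varepsilon)\}.\tag{1}$$
Let $R=S\setminus A$, $m=|R|$, $J=|A|$ and $K=N-m$. Throughout, $X_K$ denotes a $\mathrm{Bin}(K,\varepsilon)$ variable.

**Lemma 1.** *(a) Given $R$, the $K$ units outside $R$ enter $A$ independently, unit $k$ with probability $\min(\pi_k,\varepsilon)$.*

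*(b) Suppose that all $\pi_k\ge\varepsilon$. For $1\le m\le N$, let $g_m:\{0,\dots,N-m\}\to[0,1/m]$ satisfy*
$$g_m(0)=1/m,\qquad \mathbb E\,g_m(X_{N-m})=1/N.\tag{2}$$
*Give weight $g_m(J)$ to each unit of $R$, and divide the remaining weight equally over $A$. The resulting estimator is unbiased.*

When all $\pi_k\ge\varepsilon$, the split therefore produces two strata. One is observed completely and the other is sampled with equal probabilities. Both sizes are known because $N$ is known, and the $\pi_k$ of unobserved units are never needed.

Define
$$\phi_K=\min\left[1,\ \frac{K/N}{1-(1-\varepsilon)^K}\right]\qquad(1\le K\le N).$$
Let $\phi=\phi_K$ if $J\ge1$ and $\phi=0$ otherwise. Write $\bar y_A$ and $\bar y_R$ for the group means, and $\mathbb E_*$ for expectation over the split given the data. The *basic estimator* is
$$\hat\theta_0=\mathbb E_*\{(1-\phi)\bar y_R+\phi\bar y_A\}.$$
Since $\phi_N=1$, an empty group always has coefficient zero.

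The basic estimator is in general less efficient than ELW. To close the gap, we tilt the weights inside $A$ by a term of mean zero. Let $L=(1+\log N)^{1/4}$, $v_i=\min(w_i,L)$ and
$$c_R=\max\Big\{1,\ K^{-1}\sum_{i\in R}v_i(v_i-1)\Big\}.$$
Let $\tau_K(j)$ be $j/(K\varepsilon)-1$ truncated to $[-1/(2L),1/(2L)]$. Put $\sigma_K(0)=\sigma_K(1)=0$ and
$$\sigma_K(j)=\tau_K(j)-\mathbb E\{\tau_K(X_K)\mid X_K\ge2\}\qquad(j\ge2).$$
For $i\in A$, set $a_i=1$ if $J=1$, and otherwise
$$a_i=\frac1J-\frac{\sigma_K(J)(v_i-\bar v_A)}{c_R(J-1)}.\tag{3}$$
The $a_i$ sum to one. They are non-negative because $|\sigma_K|\le1/L$ and $|v_i-\bar v_A|\le L(J-1)/J$. The *unbiased probability weighting* (UPW) estimator takes $\varepsilon=\varepsilon_N$ and is
$$\hat\theta_{\rm UPW}=\mathbb E_*\Big\{(1-\phi)\bar y_R+\phi\sum_{i\in A}a_iy_i\Big\}.$$

### 2.2 Practical implementation

**Algorithm 1 (UPW weights).**

*Input:* $N$ and $\{\pi_i:i\in S\}$.

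- **Step 1.** Split $S$ according to (1), with $\varepsilon=\varepsilon_N$.
- **Step 2.** Assign $(1-\phi)/m$ to each $i\in R$ and $\phi a_i$ to each $i\in A$.
- **Step 3.** Average these weights over the split.

The output is a vector of probability weights for every non-empty sample. Hence the estimator is shift-equivariant, and one set of weights serves all responses and all weighted optimization problems. Step 3 may use $M$ independent splits in place of the exact average. Theorem 2(a) below then holds for every $M$, and Theorem 2(b) holds if $M/N\to\infty$.

### 2.3 Finite- and large-sample properties

**Theorem 1.** *In Problem A, let $0<\varepsilon<1$ and $b=\{(1-\varepsilon)^{N-1}-1/N\}_+$.*

*(a) Every sample-bounded estimator, even one that knows all the $\pi_k$, has bias at least $b$ for some population with $\pi_k\ge\varepsilon$ and $y_k\in\{0,1\}$.*

*(b) The absolute bias of $\hat\theta_0$ is at most $b$ whenever all $\pi_k\ge\varepsilon$ and $y_k\in[0,1]$.*

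*(c) If $\varepsilon\ge\varepsilon_N$ and $y_k\in[0,1]$, then for arbitrary $\pi_k$ the absolute bias of $\hat\theta_0$ is at most $N^{-1}\sum_k(1-\pi_k/\varepsilon)_+$.*

**Example 1.** Take one unit with $(y,\pi)=(1,1)$ and $N-1$ units with $(y,\pi)=(0,\varepsilon_N)$, so that $\bar y=1/N$. The first unit is observed alone with probability $1/N$. Otherwise ELW gives it weight $1/N$. The mean of ELW is therefore $2/N-1/N^2$, almost twice the target, although this population is covered by the threshold.

For Problem B we follow the notation of Liu and Fan (2021). Let $\alpha=\mathbb E(\pi)$, $w=1/\pi$, $B_{11}=\mathbb E(w)$ and
$$G=\frac{\mathbb E\{(w-1)Y\}}{B_{11}-1},\qquad \Sigma_{\rm ELW}=\mathrm{Var}(Y)+\mathbb E\{(w-1)(Y-G)^2\}.$$
By their Theorem 1, $\Sigma_{\rm ELW}$ is the asymptotic variance of ELW. Write $\hat\theta_{\rm IPW}=N^{-1}\sum_{i\in S}w_iy_i$ and $\bar W=N^{-1}\sum_{i\in S}w_i$.

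**Theorem 2.** *(a) In Problem A, $\hat\theta_{\rm UPW}$ is unbiased whenever $\min_k\pi_k\ge\varepsilon_N$.*

*(b) In Problem B, fix a distribution with $\alpha<1$, $B_{11}<\infty$ and $\mathbb E(wY^2)<\infty$. As $N\to\infty$,*
$$\hat\theta_{\rm UPW}=\hat\theta_{\rm IPW}-G(\bar W-1)+o_p(N^{-1/2}),$$
*and $\sqrt N(\hat\theta_{\rm UPW}-\theta)$ converges in distribution to $\mathcal N(0,\Sigma_{\rm ELW})$.*

Part (b) does not require the propensity scores to be bounded away from zero. Part (a) applies to Problem B conditionally on the complete data. If $\pi\ge\varepsilon_N$ almost surely and the estimate for an empty sample is set to zero, it gives
$$\mathbb E(\hat\theta_{\rm UPW})=\theta-(1-\alpha)^{N-1}\mathbb E\{(1-\pi)Y\},$$
where the last term comes entirely from the empty sample.

The next result limits the precision of any unbiased sample-bounded estimator that uses the same data.

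**Theorem 3.** *Let $0<\varepsilon<1$. Let $T$ be a sample-bounded function of $N$ and the unordered observed pairs, unbiased for all populations with $\pi_k\ge\varepsilon$ and $y_k\in[0,1]$. In Problem B, suppose that $\pi\ge\varepsilon$, $0\le Y\le1$ and $\alpha<1$, and put $\rho=1-(1-\alpha)^{N-1}$. Then*
$$N\,\mathbb E\{(T-\bar y)^2;\,n\ge1\}\ge\rho^2\left[\Sigma_{\rm ELW}-\mathrm{Var}(Y)+(B_{11}-1)\Big\{G-\frac{(N-1)\varepsilon\theta}{\rho(1-\varepsilon)}\Big\}_+^2\right].$$

Here $\Sigma_{\rm ELW}-\mathrm{Var}(Y)$ is the part of the ELW variance due to missingness. The last term is the price of being both unbiased and sample-bounded. At $\varepsilon=\varepsilon_N$ it vanishes eventually for each fixed distribution, but not uniformly.

**Example 2.** Let $(Y,\pi)=(1,1/2)$ with probability $\theta$, and $(Y,\pi)=(0,1)$ otherwise. Then $G=1$, and ELW returns $\bar y$ exactly once a unit with $Y=1$ is observed. If $\varepsilon=\varepsilon_N$ and $\theta\log N\to0$, the bound in Theorem 3 is $\theta\{1+o(1)\}$, and $\theta$ is the corresponding value for IPW. For such rare subpopulations, exact unbiasedness forfeits the whole gain of ELW over IPW.

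## 3 An inexactly known population size

Suppose now that the size in Problem A is only known to belong to $\{N-d,\dots,N\}$, where $0\le d\le N-1$. An estimator may depend on $N$, $d$, $\varepsilon$ and the unordered observed pairs. Call $\varepsilon$ *feasible* if some sample-bounded estimator is unbiased for every population whose size is in this range and whose inclusion probabilities are at least $\varepsilon$. Let $\varepsilon^*(N,d)$ be the infimum of the feasible values. Theorem 1 says that $\varepsilon^*(N,0)=\varepsilon_N$.

**Theorem 4.** *For all $N\ge2$ and $0\le d\le N-1$,*
$$\max\left\{\varepsilon_N,\ \frac{\lceil d/2\rceil}{N}\right\}\le\varepsilon^*(N,d)\le\min\left\{\frac12,\ \frac{d/2+2\sqrt{d\log N}+8\log N}{N-1}\right\}.$$
*The value on the right is feasible with probability weights. For $\varepsilon=1/2$, one weighting rule is unbiased for all population sizes at once.*

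**Corollary 1.** *The threshold $\varepsilon^*(N,d)$ is of order $(d+\log N)/N$, uniformly in $d$. If $d/\log N\to\infty$, then*
$$\varepsilon^*(N,d)\sim d/(2N).$$
*If the size is only known to be at least some $N_0$, however large, the threshold is exactly $1/2$.*

The last assertion follows by taking $d=N-N_0$ and letting $N\to\infty$. Knowledge of the size thus lowers the threshold from $1/2$ to about $(\log N)/N$. Between these extremes, a large population whose size is known to within $\pm1\%$ requires inclusion probabilities of at least about $1\%$.

For the lower bound, we show that an unbiased estimator yields a distribution on $\{1,\dots,N\}$ with the first $d$ moments of $\mathrm{Bin}(N,\varepsilon)$. This moment problem also arises for $d$-wise independent bits, and the obstruction we use is due to Benjamini et al. (2012, Theorem 27). We include a short proof of it. The matching upper bound rests on the following inequality.

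**Lemma 2.** *Let $0<\varepsilon<1/2$, let $\nu$ and $d$ be integers with $0\le d<2\nu\varepsilon$, and let $\Gamma=\{\xi\in\mathbb C:|\xi-1+\varepsilon|=\varepsilon\}$. Every polynomial $P$ in the span of $\xi^{\nu-d},\dots,\xi^\nu$ satisfies*
$$\max_{0\le x\le1-\varepsilon}|P(x)|\le\exp\left\{-\frac{(2\nu\varepsilon-d)^2}{8\nu\varepsilon}\right\}\max_\Gamma|P|.$$

Its proof is a maximum-modulus argument of Bernstein–Walsh type. The link between bounded estimators under binomial thinning and polynomials on a circle is familiar from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017).

## 4 Extension to other unequal probability samplings

Liu and Fan (2021) also consider sampling with replacement, and linearly negatively dependent designs without replacement. By induction on $|B|$, the latter satisfy
$$\mathrm{pr}(S\cap B=\emptyset)\le\prod_{k\in B}(1-\pi_k)\quad\text{for every }B\subset\{1,\dots,N\}.\tag{4}$$

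**Theorem 5.** *Suppose that $N$ is known.*

*(a) Every design satisfying (4) and $\min_k\pi_k\ge\varepsilon_N$ admits unbiased probability weights, which may depend on the whole design. The constant $\varepsilon_N$ cannot be lowered.*

*(b) Consider $n\ge2$ independent draws with selection probabilities $q_k$, and let $0<q\le 1/N$. A sample-bounded estimator that is unbiased for all populations with $\min_kq_k\ge q$ exists if and only if*
$$q\ge(1-N^{-1/n})/(N-1).$$
*It can be chosen to use probability weights depending only on $N$ and the observed selection probabilities.*

## 5 Discussion

Above the threshold $\varepsilon_N$, the bias of ELW can be removed while keeping probability weights, the same inputs and the same limiting distribution. Below it, no sample-bounded estimator is unbiased for all populations.

Several restrictions remain. We have assumed known inclusion probabilities. The truncation level $L$ grows slowly, so the approximation in Theorem 2(b) may require very large samples, and we have not studied UPW by simulation. We make no efficiency claim for the weights in Theorems 4 and 5. Finally, when $1\le d=O(\log N)$, Theorem 4 gives the order of the threshold but not its constant.

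## Appendix: proofs

### A.1 Proof of Lemma 1

The units fall independently into $R$, $A$ and the complement of $S$. If $\varepsilon\le\pi_k<1$, the last two outcomes have probabilities $\varepsilon(1-\pi_k)/(1-\varepsilon)$ and $1-\pi_k$, so $\mathrm{pr}(k\in A\mid k\notin R)=\varepsilon$. If $\pi_k=1$, the unit always lies in $R$. If $\pi_k<\varepsilon$, it never lies in $R$, and it enters $A$ with probability $\pi_k$. This proves (a).

For (b), condition on $R$. If $R\ne\emptyset$, the sample is non-empty, and each unit of $R$ has expected weight $1/N$ by (2). By symmetry, the other $K$ units share the remaining expected weight $K/N$ equally. Given $R=\emptyset$ and $n\ge1$, all $N$ units are exchangeable, so each again has expected weight $1/N$. ∎

### A.2 Proof of Theorem 1

(a) Take one unit $(1,1)$ and $N-1$ units $(0,\varepsilon)$. With probability $(1-\varepsilon)^{N-1}$ only the first is observed, and then $T=1$. Otherwise $T\ge0$. The target is $1/N$. The bias is therefore at least $(1-\varepsilon)^{N-1}-1/N$. If this is negative, a constant population has bias $0=b$.

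(b) Condition on $R$ and on $n\ge1$. If $K=0$ or $K=N$, all expected weights equal $1/N$. Otherwise they are constant on $R$ and constant on its complement, and their total on the complement is $\min\{K/N,1-(1-\varepsilon)^K\}$. Their total variation distance from uniform weights is thus $f(K)_+$, where
$$f(K)=K/N-1+(1-\varepsilon)^K.$$
The function $f$ is convex, with $f(0)=0$ and $f(N-1)=(1-\varepsilon)^{N-1}-1/N$. Hence $f(K)_+\le b$, which proves (b). In particular,
$$1-(1-\varepsilon)^K\ge K/N\qquad(0\le K\le N-1,\ \varepsilon\ge\varepsilon_N).\tag{5}$$

(c) Let $t_k=\min(1,\pi_k/\varepsilon)$. By Lemma 1(a) and stochastic ordering, for $k\notin R$,
$$\mathbb E\{J^{-1};\,k\in A\mid R\}\ge t_k\varepsilon\,\mathbb E\frac1{1+X_{K-1}}=t_k\frac{1-(1-\varepsilon)^K}{K}.$$
Also $\mathrm{pr}(J\ge1\mid R)\le1-(1-\varepsilon)^K$. If $K<N$, these facts and (5) give expected weight at least $t_k/N$ outside $R$, and at least $1/N$ in $R$. If $K=N$, they give at least $t_k/N$ after conditioning on $J\ge1$. The expected weights sum to one, so their total variation distance from uniform weights is at most $N^{-1}\sum_k(1-t_k)$. ∎

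### A.3 Proof of Theorem 2

Let $s_A$ be the sample covariance of $(v_i,y_i)$ over $A$, with divisor $J-1$, and set $s_A=0$ if $J\le1$. By (3), $\hat\theta_{\rm UPW}=\mathbb E_*\tilde T$, where
$$\tilde T=(1-\phi)\bar y_R+\phi\bar y_A-\phi\,\sigma_K(J)s_A/c_R.\tag{6}$$

(a) The first two terms are unbiased by Theorem 1(b) and linearity. Given $R$ and $J=j\ge2$, the set $A$ is a simple random sample from the complement of $R$. So the conditional mean of $s_A$ does not depend on $j$. Since $\mathbb E\sigma_K(X_K)=0$, the last term has mean zero given $R$. It also vanishes when $n=0$.

(b) Call a quantity *negligible* if it is $O_p\{(\log N)^c/N\}$ for some constant $c$. Put $K_0=N-n$, $\mu=K_0\varepsilon$ and $U=\sum_{i\in S}u_i$. Then $K=K_0+J$, and both $K_0/N$ and $\mu/\log N$ tend to $1-\alpha$ in probability.

The moment assumptions give $\sum_Sw_i^2(1+|y_i|)=O_p(N)$, and hence $\max_Sw_i=O_p(N^{1/2})$. With probability tending to one, the truncation in (1) is inactive, and we work on this event. Then $\sum_Su_i(1+|y_i|)=O_p(\log N)$, and $\sum_Su_i^2(1+|y_i|)$ is negligible. Since $\sum_So_i-K_0=N(\bar W-1)$,
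$$U-\mu=\mu\delta+\text{negligible},\qquad\delta=N(\bar W-1)/K_0=O_p(N^{-1/2}).\tag{7}$$

*Step 1: replacing $R$ by $S$.* When $J\ge1$ we have $1-\phi\le m/N$. Therefore
$$(1-\phi)|\bar y_R-\bar y_S|\le N^{-1}\sum_A|y_i-\bar y_S|.$$
Let $c_S$ be the value of $c_R$ when $A$ is empty. Then
$$|c_R^{-1}-c_S^{-1}|\le JL^2(K_0^{-1}+NK_0^{-2}),\qquad J|s_A|\le L\sum_A|y_i|.$$
Replacing $(\bar y_R,c_R)$ by $(\bar y_S,c_S)$ in (6) thus changes $\mathbb E_*\tilde T$ negligibly.

*Step 2: averaging over $A$.* Let $\bar y_o$ be the mean of $y$, and $C_o$ the covariance of $(v,y)$, under weights on $S$ proportional to $o_i$. We claim that, uniformly over $|h|\le1$ and up to negligible errors,
$$\mathbb E_*\{h(J)\bar y_A\}=\bar y_o\mathbb E_*h(J),\qquad\mathbb E_*\{h(J)s_A\}=C_o\mathbb E_*h(J).\tag{8}$$
Here $h(0)=0$ in the first identity, and $h(0)=h(1)=0$ in the second.

Put $h_1(j)=h(j)/j$ and $J_{-i}=|A\setminus\{i\}|$. The first left-hand side is $\sum_iu_iy_i\mathbb E_*h_1(1+J_{-i})$. Replacing $J_{-i}$ by $J$ costs at most $2\sum_iu_i^2|y_i|$ and leaves $U\bar y_o\mathbb E_*h_1(1+J)$. The case $y\equiv1$ identifies $U\mathbb E_*h_1(1+J)$ with $\mathbb E_*h(J)$, up to a negligible error.

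Similarly, with $h_2(j)=h(j)/\{j(j-1)\}$, the second left-hand side is
$$\sum_{i\ne k}u_iu_kv_i(y_i-y_k)\,\mathbb E_*h_2(2+|A\setminus\{i,k\}|).$$
Replacing the count by $J$ changes each expectation by at most $2(u_i+u_k)$. The total cost is negligible, and what remains is $U^2C_o\mathbb E_*h_2(2+J)$. The same calculation with $v_i(y_i-y_k)$ replaced by one identifies $U^2\mathbb E_*h_2(2+J)$ with $\mathbb E_*h(J)$. This proves (8).

Given the data, $\phi$ and $\phi\sigma_K(J)$ are functions of $J$ bounded by one. Hence
$$\hat\theta_{\rm UPW}=\bar y_S+(\bar y_o-\bar y_S)\mathbb E_*\phi-\frac{C_o}{c_S}\mathbb E_*\{\phi\sigma_K(J)\}+\text{negligible}.\tag{9}$$

*Step 3: the two remaining expectations.* For $K\ge K_0$, raising $K$ by one changes $\phi_K$ by $O_p(\varepsilon)$ and $\tau_K(j)$ by $O(1/K)$, uniformly in $K$ and $j$. It changes the law of $X_K$ by at most $\varepsilon$ in total variation. Moreover $\mathrm{pr}(X_K\ge2)\ge1/2$ with probability tending to one. Thus $\sigma_K(j)$ also changes by $O_p(\varepsilon)$. Because $\varepsilon\mathbb E_*J$ is negligible, we may replace the subscript $K$ by $K_0$ in (9).

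By Le Cam (1960), a sum of independent Bernoulli variables with means $u_i$ is within total variation distance $\sum u_i^2$ of the Poisson law with the same mean. Apply this to both $J$ and $X_{K_0}$. If $Q_x$ is Poisson with mean $x$, the derivative of $\mathbb Eh(Q_x)$ is $\mathbb E\{h(Q_x+1)-h(Q_x)\}$. So, for $|h|\le1$, (7) and the mean value theorem give
$$\mathbb E_*h(J)=\mathbb Eh(X_{K_0})+\delta\mu\,\mathbb E\{h(Q_x+1)-h(Q_x)\}+\text{negligible}\tag{10}$$
for some $x=\mu+o_p(1)$. All expectations here are conditional on the data.

For $h(j)=\phi_{K_0}1\{j\ge1\}$, the first term of (10) is $K_0/N$ by (5). The second is at most $|\delta|\mu e^{-x}$ in absolute value. Hence
$$\mathbb E_*\phi=K_0/N+o_p(N^{-1/2}).$$

For $h=\sigma_{K_0}$, the first term is zero. The quantity $\mu\{h(j+1)-h(j)\}$ equals one if $j\ge2$ and $|j-\mu|\le\mu/(2L)-1$. It lies in $[0,1]$ for every $j\ne1$, and is at most $\mu$ in absolute value at $j=1$. Now $\mu/L^2\to\infty$ and $\mu xe^{-x}\to0$ in probability. By Chebyshev's inequality, the second term of (10) is therefore $\delta\{1+o_p(1)\}$. Since $\phi_{K_0}=(K_0/N)\{1+o_p(1)\}$,
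$$\mathbb E_*\{\phi\sigma_K(J)\}=\bar W-1+o_p(N^{-1/2}).$$

*Step 4: identifying the coefficient.* Let $\mathbb E'$ denote expectation under the law of $(Y,\pi)$ reweighted by $(1-\pi)/(1-\alpha)$. The law of large numbers, with dominated convergence as $L\to\infty$, gives the limits in probability
$$\bar y_o\to\mathbb E'Y,\qquad c_S\to\mathbb E'w,\qquad C_o\to\mathbb E'(wY)-\mathbb E'w\,\mathbb E'Y.$$
Thus $\bar y_o+C_o/c_S\to\mathbb E'(wY)/\mathbb E'w=G$. We also have the identity
$$\bar y_S+(\bar y_o-\bar y_S)K_0/N=\hat\theta_{\rm IPW}-\bar y_o(\bar W-1).$$
Substituting into (9) proves the expansion. Its leading term is an average of independent copies of $Y+(Dw-1)(Y-G)$, whose mean is $\theta$ and whose variance is $\Sigma_{\rm ELW}$. The central limit theorem completes (b).

Finally, consider the Monte Carlo version. The weights in $\tilde T$ are at most $1/n$ on $R$ and $2/J$ on $A$. Also
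$$\mathbb E_*(1+J_{-i})^{-1}=\int_0^1\prod_{k\ne i}(1-tu_k)\,dt\le\frac1{U-u_i}.$$
Jensen's inequality then gives
$$\mathbb E_*\tilde T^2\le n^{-1}\sum_Sy_i^2+2\sum_S\frac{u_iy_i^2}{U-u_i}=O_p(1).$$
Using $M$ splits therefore adds an error $O_p(M^{-1/2})$. ∎

### A.4 Proof of Theorem 3

Let $\Delta=(T-\bar y)1\{n\ge1\}$. For $z=(y,\pi)\in[0,1]\times[\varepsilon,1]$ and $t\in\{0,1\}$, let $e(z,t)$ be $N$ times the mean of $\Delta$ when the first pair is fixed at $z$ and $D_1=t$. Unbiasedness gives
$$\pi e(z,1)+(1-\pi)e(z,0)=0.$$
When $D_1=0$, the estimator does not depend on $z$, so $e(z,0)=\rho(\beta-y)$ for a constant $\beta$. Consequently
$$e(z,t)=\rho(y-\beta)(t/\pi-1).$$
The projections of $\Delta$ on the $N$ independent units are orthogonal. By Bessel's inequality,
$$N\mathbb E\Delta^2\ge\rho^2\mathbb E\{(w-1)(Y-\beta)^2\}=\rho^2\{\Sigma_{\rm ELW}-\mathrm{Var}(Y)+(B_{11}-1)(G-\beta)^2\}.$$
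At $z=(0,\varepsilon)$, the inequality $T\ge0$ gives $e(z,1)\ge-(N-1)\theta$. This says that $\beta\le(N-1)\varepsilon\theta/\{\rho(1-\varepsilon)\}$, and the result follows. ∎

### A.5 Proof of Lemma 2

Let $r=(2\nu\varepsilon-d)/(8\nu\varepsilon)\in(0,1/4]$. By continuity there is $\lambda\in(0,1)$ with $(1-\lambda)(1+r)=2\varepsilon(1-\lambda r)$. Define
$$\xi(\zeta)=\frac{(1-\zeta)(r+\lambda\zeta)}{(1-\lambda\zeta)(r+\zeta)},\qquad\text{so that}\qquad\frac1{1-\xi(\zeta)}=\frac1{2\varepsilon}+\frac{r/\zeta-\lambda\zeta}{(1-\lambda)(1+r)}.$$
Apart from the point $1$, the circle $\Gamma$ is the set where $\mathrm{Re}\{1/(1-\xi)\}=1/(2\varepsilon)$. Thus $\xi$ maps the imaginary axis into $\Gamma$. Also $\xi(r)=1-\varepsilon$ and $\xi(1)=0$, so the image of $[r,1]$ contains $[0,1-\varepsilon]$.

Consider the rational function
$$\Phi(\zeta)=P\{\xi(\zeta)\}\left(\frac{1-\lambda\zeta}{1+\lambda\zeta}\right)^{\nu}\left(\frac{1+\zeta}{1-\zeta}\right)^{\nu-d}.$$
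Its singularities at $1/\lambda$ and $1$ are removable, because $P$ has degree at most $\nu$ and vanishes to order at least $\nu-d$ at zero. It has no other pole in the closed right half-plane, and it is bounded at infinity. Both fractions have modulus one on the imaginary axis. By the maximum principle, $|\Phi|\le\max_\Gamma|P|$ in the half-plane.

For $r\le\zeta<1$, we have $\operatorname{artanh}(\lambda\zeta)\le\lambda\operatorname{artanh}\zeta$. Hence
$$|P\{\xi(\zeta)\}|\le\exp[-2\{\nu(1-\lambda)-d\}\operatorname{artanh}\zeta]\,\max_\Gamma|P|.$$
Now $1-\lambda\ge2\varepsilon(1-r)/(1+r)\ge2\varepsilon(1-2r)$, so $\nu(1-\lambda)-d\ge(2\nu\varepsilon-d)/2$. Since $\operatorname{artanh}\zeta\ge r$, the exponent is at most $-(2\nu\varepsilon-d)r$, as claimed. The remaining point is $x=0$, where $P$ vanishes. ∎

### A.6 Proof of Theorem 4

*Lower bound.* Let $\varepsilon<1$ be feasible. Theorem 1(a) gives $\varepsilon\ge\varepsilon_N$, so suppose that $d\ge1$.

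Take one unit $(1,1)$ and $K$ units $(0,\varepsilon)$. The unordered sample is determined by the number $j$ of observed zeros, so the estimator is a function $g(j)\ge0$. It satisfies $\mathbb Eg(X_K)=1/(K+1)$ for $N-1-d\le K\le N-1$. Define a random variable $V$ on $\{1,\dots,N\}$ by
$$\mathrm{pr}(V=j+1)=Ng(j)\,\mathrm{pr}(X_{N-1}=j).$$
Write $(x)_i$ for the falling factorial. For $0\le i\le d$,
$$\mathbb E(N-V)_i=N(N-1)_i(1-\varepsilon)^i\,\mathbb Eg(X_{N-1-i})=(N)_i(1-\varepsilon)^i=\mathbb E(N-X_N)_i.$$
So $V$ and $X_N$ have the same first $d$ moments.

Let $k=\lceil d/2\rceil$, and let $P_k(x)$ be the coefficient of $t^k$ in $\{1+(1-\varepsilon)t\}^x(1-\varepsilon t)^{N-x}$. This is the Krawtchouk polynomial of degree $k$. It is orthogonal to all polynomials of lower degree under the law of $X_N$, and its zeros $x_1,\dots,x_k$ are real.

Put $Q(x)=P_k(x)/(x-x_l)$. Because $2k-1\le d$,
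$$\mathbb E\{(V-x_l)Q(V)^2\}=0,\qquad\mathbb EQ(V)^2=\mathbb EQ(X_N)^2>0.$$
As $V\ge1$, every $x_l$ is at least one. Reading off $P_k(0)$ and $P_k(1)$ from the generating function, we obtain
$$0\le\prod_{l=1}^k\Big(1-\frac1{x_l}\Big)=\frac{P_k(1)}{P_k(0)}=1-\frac k{N\varepsilon}.$$
Hence $\varepsilon\ge k/N$.

*Upper bound.* The split (1) does not use the population size. By Lemma 1(b), it suffices to find, for each $1\le m\le N$, a function $g_m:\{0,\dots,N-m\}\to[0,1/m]$ with $g_m(0)=1/m$ and
$$\mathbb Eg_m(X_{N'-m})=1/N'\quad\text{whenever }\max(m,N-d)\le N'\le N.\tag{11}$$

For $\varepsilon=1/2$, take
$$g_m(j)=\int_0^1(1-t)^{m-1}(1-2t)^j\,dt.$$
This is at most $1/m$. It is non-negative, as is seen for odd $j$ by pairing $t$ with $1-t$. Since $\mathbb E(1-2t)^{X_K}=(1-t)^K$, equation (11) holds for every $N'\ge m$.

It remains to treat $\varepsilon<1/2$ with $\nu\varepsilon=d/2+s$, where $\nu=N-1$ and $s=2\sqrt{d\log N}+8\log N$. Then $\varepsilon\ge1/N$ and $s^2\ge(8s+4d)\log N$. The factor in Lemma 2 is therefore $\exp\{-s^2/(2s+d)\}\le N^{-4}$.

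Consider the functional $P\mapsto\int_0^{1-\varepsilon}P(x)\,dx$ on the span of $\xi^{\nu-d},\dots,\xi^\nu$ in $C(\Gamma)$. By Lemma 2 its norm is at most $N^{-4}$. The Hahn–Banach and Riesz theorems give a complex measure $\Lambda$ on $\Gamma$, of total variation at most $N^{-4}$, with
$$\int\xi^{N'-1}\,d\Lambda(\xi)=\frac{(1-\varepsilon)^{N'}}{N'}\qquad(N-d\le N'\le N).\tag{12}$$
Write $z=(\xi-1+\varepsilon)/\varepsilon$, so that $|z|=1$ on $\Gamma$. Set $g_m(0)=1/m$ and, for $1\le j\le N-m$,
$$g_m(j)=\int_0^\varepsilon(1-t)^{m-1}(1-t/\varepsilon)^j\,dt-\frac j{m\varepsilon}\,\mathrm{Re}\int\xi^mz^{j-1}\,d\Lambda(\xi).$$
The first term is at least $\varepsilon/(m+j)\ge N^{-2}$, and at most $1/(m+1)\le1/m-1/(mN)$. Since $|\xi|\le1$ on $\Gamma$, the second is at most $N^{-2}/m$ in absolute value. Hence $0\le g_m\le1/m$.

To check (11), put $K=N'-m$ and use
$$\mathbb E(1-t/\varepsilon)^{X_K}=(1-t)^K,\qquad\mathbb E(X_Kz^{X_K-1})=K\varepsilon\xi^{K-1}.$$
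At $j=0$, the value $1/m$ exceeds the first integral by $(1-\varepsilon)^m/m$. Together with (12), these facts give
$$\mathbb Eg_m(X_K)=\frac{1-(1-\varepsilon)^{N'}}{N'}+\frac{(1-\varepsilon)^{N'}}m-\frac Km\,\frac{(1-\varepsilon)^{N'}}{N'}=\frac1{N'}.\qquad∎$$

### A.7 Proof of Theorem 5

(a) We use the supply–demand theorem of Gale (1957) in the following form. A random non-empty set $S$ can be coupled with a uniform index $I\in\{1,\dots,N\}$ so that $I\in S$ if and only if $\mathrm{pr}(S\cap B\ne\emptyset)\ge|B|/N$ for every $B$.

Apply this to the law of $S$ given $n\ge1$. The condition is trivial for $|B|=N$. For smaller $B$ it follows from (4) and (5), because conditioning on $n\ge1$ can only increase the probability of meeting $B$. The weights $p_i=\mathrm{pr}(I=i\mid S)$ are then unbiased. Poisson sampling satisfies (4), so sharpness follows from Theorem 1(a).

(b) For necessity, take $N-1$ units with $y=0$ and selection probability $q$, and one unit with $y=1$. Sample-boundedness gives $\mathbb ET\ge\{1-(N-1)q\}^n$, and this must be at most $1/N$.

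For sufficiency, put $a=1-N^{-1/n}$. If all $q_k\ge a/(N-1)$, then $\omega_k=1/(Nq_k)$ lies between
$$\omega_-=\frac1{N(1-a)}\qquad\text{and}\qquad\omega_+=\frac{N-1}{Na},$$
where $\omega_-<\omega_+$ because $n\ge2$. Mark each draw independently, a draw of unit $k$ with probability $(\omega_k-\omega_-)/(\omega_+-\omega_-)$. Since $\sum_kq_k\omega_k=1=a\omega_++(1-a)\omega_-$, a draw is marked with probability $a$.

Let $F_+$ and $F_-$ be the laws of a marked and an unmarked draw. The uniform law on the population equals
$$a\omega_+F_++(1-a)\omega_-F_-=(1-1/N)F_++F_-/N.$$
Average the responses of the marked draws if there are any, and of all draws otherwise. The second case has probability $(1-a)^n=1/N$, so this estimator is unbiased. Averaging over the marks gives the required weights. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

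Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Cardoso, G., Samsonov, S., Thin, A., Moulines, E. and Olsson, J. (2022). BR-SNIS: bias reduced self-normalized importance sampling. arXiv:2207.06364.

Deligiannidis, G., Jacob, P. E., Khribch, E. M. and Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

Doss, D. C., Hartley, H. O. and Somayajulu, G. R. (1979). An exact small sample theory for post-stratification. *J. Statist. Plann. Inference* **3**, 235–247.

Fuller, W. A. (1966). Estimation employing post strata. *J. Amer. Statist. Assoc.* **61**, 1172–1183.

Gale, D. (1957). A theorem on flows in networks. *Pacific J. Math.* **7**, 1073–1082.

Hájek, J. (1971). Comment on a paper by D. Basu. In *Foundations of Statistical Inference*. Holt, Rinehart and Winston.

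Hansen, M. H. and Hurwitz, W. N. (1943). On the theory of sampling from finite populations. *Ann. Math. Statist.* **14**, 333–362.

Hartley, H. O. and Ross, A. (1954). Unbiased ratio estimators. *Nature* **174**, 270–271.

Hoeffding, W. (1984). Range preserving unbiased estimators in the multinomial case. *J. Amer. Statist. Assoc.* **79**, 712–714.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* **47**, 663–685.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.* **10**, 1181–1197.

Liu, Y. and Fan, Y. (2021). Biased-sample empirical likelihood weighting: an alternative to inverse probability weighting. arXiv:2111.12955. Revised version in *J. R. Statist. Soc. B* **85** (2023), 67–83.

Mickey, M. R. (1959). Some finite population unbiased ratio and regression estimators. *J. Amer. Statist. Assoc.* **54**, 594–612.

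Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *Proc. 54th IEEE Symposium on Foundations of Computer Science*.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proc. 30th Conference on Learning Theory*.

Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: performance of double-robust estimators when "inverse probability" weights are highly variable. *Statist. Sci.* **22**, 544–559.
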